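# Estimating the Dispersion Parameter of a Linear Model from a Subsample of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

For massive data, a linear model is often fitted to a weighted subsample. Lee, Schifano and Wang derived subsampling probabilities that are optimal for the coefficients and the dispersion parameter together when the number of covariates $p$ is fixed. We ask how few rows can deliver the full-data dispersion estimate when $p$ is large and the data are arbitrary. A thinning algorithm is proposed under which the weighted residual sum of squares is exactly unbiased. For any design of full column rank and any response with residual kurtosis at most $\kappa$, $O(p+\kappa/\epsilon^2)$ rows give relative root mean squared error $\epsilon$. This order is optimal in the worst case among schemes that select rows from the covariates alone. Within that class, no estimator attains it under sampling with replacement, even if a volume sample is added. Under a moment condition, the fixed-dimension normal limit for the dispersion and any one linear combination of the coefficients is recovered with about $n$ rows whenever $p=o(n)$. The absolute constants in the bounds are large.

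**Keywords:** Dispersion parameter, Leverage score, Massive data, Optimal subsampling, Randomized algorithm.

## 1. Introduction

When a data set is too large to store, or its responses are expensive to measure, a regression can be fitted to a weighted subsample. Optimal subsampling chooses the probabilities that minimize the asymptotic mean squared error of this fit [1, 16]. Most of this literature concerns the regression coefficients. Lee, Schifano and Wang [11] also treated the dispersion parameter of the Gaussian linear model. Conditionally on the full data and for fixed $p$, they obtained a joint normal limit, A-optimal probabilities, and fast approximations of those probabilities.

This raises a question about degrees of freedom. If the Gaussian model is correct, the chi-squared law shows that $p+O(\epsilon^{-2})$ rows estimate the error variance with relative error $\epsilon$. The conditional analysis in [11] cannot use that law, because the full data are fixed and need not follow any model. Does a subsample of the same order still suffice?

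Existing methods do not answer this. Chen and Price [4] find coefficients with relative excess loss $\epsilon$ from $O(p/\epsilon)$ responses. Dereziński, Warmuth and Hsu [7] obtain unbiased coefficients from $O(p\log p+p/\epsilon)$ responses by adding a volume sample to independent draws. Evaluating such a fit on fresh rows gives a dispersion estimate whose bias is the excess loss, so this route costs order $p/\epsilon$ rows. Growing dimension and bias correction have been studied for independently drawn rows [3, 13, 14, 15]. Kong and Valiant [10] estimate unexplained variance from fewer than $p$ observations, but they impose distributional assumptions and measure error against the total variance of the response.

In this paper, we show that the classical order does suffice. For any full-rank design and any response with residual kurtosis at most $\kappa$, it is enough to read $O(p+\kappa/\epsilon^2)$ responses, and no scheme that selects rows from the covariates alone does better in the worst case. At $\epsilon=p^{-1/2}$ and bounded kurtosis this is $O(p)$ rows. We prove that independent draws with covariate-based probabilities need order $p\log p$ rows there, whatever estimator is used and with or without a volume sample. Under a moment condition, we also extend the normal limit of [11] to $p=o(n)$, for the dispersion and one linear combination of the coefficients.

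The algorithm repeatedly deletes a row or doubles its weight. This step has precedents. Dereziński and Warmuth [6] delete rows with probability proportional to one minus their leverage, which preserves the least squares solution in expectation. Bravo-Hermsdorff and Gunderson [2] delete, contract or reweight graph edges so that the Laplacian pseudoinverse is preserved in expectation, and our step is a regression version of theirs. A related martingale is used by Li and Schild [12], and repeated halving guided by leverage appears in [5]. The new ingredient is a bound on the fourth moments of the residuals along the whole process. It needs no spectral approximation of the Gram matrix, which is why no logarithm appears.

Section 2 defines the estimators. Section 3 presents the algorithm and its properties, Section 4 gives lower bounds, and Section 5 concludes. Proofs are in the Supplementary Materials.

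## 2. Model and Subsample Estimators

Let the full data be $\{(\mathbf x_i,y_i):i=1,\dots,N\}$, with design matrix $\mathbf X$ of rank $p<N$. The data are fixed, and all probabilities refer to the subsampling. The Gaussian model motivates the estimators but is not assumed. We write $C$ for an absolute constant that may change from line to line.

### 2.1. Weighted estimators

For $\mathbf W=\mathrm{diag}(W_1,\dots,W_N)$ with $W_i\ge0$, let $\mathbf M(\mathbf W)=\mathbf X^{\mathrm T}\mathbf W\mathbf X$. Let $\boldsymbol\beta(\mathbf W)$ and $S(\mathbf W)$ be the minimizer and the minimum of
$$\sum_{i=1}^N W_i(y_i-\mathbf x_i^{\mathrm T}\boldsymbol\beta)^2 .$$
Only responses with $W_i>0$ are needed to compute them.

The full-data estimates are $\hat{\boldsymbol\beta}=\boldsymbol\beta(\mathbf I)$ and $\hat\sigma^2=S/N$, where $S=S(\mathbf I)$. We assume $S>0$ whenever we divide by it. Denote the full-data residuals by $e_i$ and the leverages by $\ell_i=\mathbf x_i^{\mathrm T}(\mathbf X^{\mathrm T}\mathbf X)^{-1}\mathbf x_i$. The *residual kurtosis* is $N\sum_i e_i^4/S^2$.

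Let $\pi_1,\dots,\pi_N$ be positive probabilities summing to one. If they come from a pilot sample or a sketch, we condition on them. Products of vectors are taken entrywise, and we write
$$|\zeta|_\pi^2=\sum_{i=1}^N\frac{\zeta_i^2}{\pi_i},\qquad v=\frac{|e^2|_\pi^2}{S^2}.$$
Then $v\ge1$, and $v$ is the residual kurtosis when $\pi_i=1/N$.

### 2.2. Sampling with replacement when p is large

In [11], $n$ rows are drawn with replacement, and $W_i$ is the number of draws of row $i$ divided by $n\pi_i$. The estimators are $\boldsymbol\beta(\mathbf W)$ and $\tilde\sigma_L^2=S(\mathbf W)/\mathrm{tr}\,\mathbf W$.

Consider a one-way layout with $p$ equal groups and uniform probabilities. A group drawn $n_g\ge1$ times contributes $n_g-1$ degrees of freedom, so
$$\mathbf E\,\tilde\sigma_L^2=\hat\sigma^2\Big[1-\frac pn\big\{1-(1-1/p)^n\big\}\Big].$$
The bias exceeds the nominal order $n^{-1/2}$ once $p\gg\sqrt n$. Section 4 shows that, for arbitrary designs, changing the estimator is not enough to reach $n=O(p)$. We therefore change the way the rows are drawn.

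## 3. Subsampling by Thinning

### 3.1. The algorithm and its finite-sample properties

Algorithm 1 splits each row into copies in proportion to $\pi_i$ and then roughly halves the list of copies several times. The coin is tilted by the current leverage, and copies of high leverage are left alone.

---

**Algorithm 1** Thinning

The input is $\mathbf X$, the probabilities $\pi_i$, an integer $n\ge1$ and a threshold $\eta\in(0,10^{-3}]$. Set $R=\lceil\log_2N\rceil$.

1. Replace row $i$ by $m_i=\lceil2^Rn\pi_i\rceil$ copies, each of weight $1/m_i$. At all times, $W_i$ is the total weight of the copies of row $i$, and $\mathbf M=\mathbf M(\mathbf W)$.

2. For rounds $k=R-1,\dots,0$, put $\eta_k=2^{-k/2}\eta$ and visit the surviving copies once each, in uniformly random order. At a copy with covariate $\mathbf x$ and weight $w$, compute $h=w\,\mathbf x^{\mathrm T}\mathbf M^{-1}\mathbf x$ from the current weights.
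   - If $h>\eta_k$, skip the copy.
   - Otherwise, double its weight with probability $(1+h)/2$ and delete it with probability $(1-h)/2$.

3. Return $\mathbf W$.

---

**Theorem 1.** *For any data with $\mathbf X$ of rank $p$, any positive probabilities, any $n\ge1$ and any $\eta\in(0,10^{-3}]$, the output of Algorithm 1 has the following properties.*

*(a) $\mathbf M(\mathbf W)$ is invertible, and the expected number of rows with $W_i>0$ is at most $n+2p/\eta$.*

*(b) $\mathbf E\,S(\mathbf W)=S$ and $\mathbf E\,\boldsymbol\beta(\mathbf W)=\hat{\boldsymbol\beta}$.*

*(c) For $\mathbf c\in\mathbb R^p$, let $g=\mathbf X(\mathbf X^{\mathrm T}\mathbf X)^{-1}\mathbf c$. Then*
$$\mathrm{Var}\{S(\mathbf W)\}\le(1+C\eta^{1/4})\frac{|e^2|_\pi^2}{n},\tag{1}$$
$$\mathrm{Var}\{\mathbf c^{\mathrm T}\boldsymbol\beta(\mathbf W)\}\le\frac{|ge|_\pi^2+C\eta^{1/4}|g^2|_\pi|e^2|_\pi}{n}.\tag{2}$$

Thus $S(\mathbf W)/N$ is unbiased for $\hat\sigma^2$, with relative variance at most $(1+C\eta^{1/4})v/n$. The dimension enters only through the additive term in (a). No condition on the leverages or on the condition number is needed.

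**Corollary 1.** *Given $\kappa\ge1$ and $\epsilon\in(0,1)$, at most $C(p+\kappa/\epsilon^2)$ rows can be selected from $\mathbf X$ alone so that*
$$\mathbf E\{S(\mathbf W)/S-1\}^2\le\epsilon^2$$
*for every response with residual kurtosis at most $\kappa$.*

### 3.2. Asymptotic distribution

The estimator in [11] is a ratio, which centers the squared residuals in its asymptotic variance. The corresponding estimator here uses the weighted residual degrees of freedom:
$$D(\mathbf W)=\sum_{i=1}^NW_i\{1-W_i\mathbf x_i^{\mathrm T}\mathbf M(\mathbf W)^{-1}\mathbf x_i\},\qquad \tilde\sigma^2=\frac{N-p}{N}\,\frac{S(\mathbf W)}{D(\mathbf W)}.$$
We set $\tilde\sigma=0$ if $D(\mathbf W)=0$.

Consider a sequence of data sets, probabilities and vectors $\mathbf c$, scaled so that $\mathbf c^{\mathrm T}(\mathbf X^{\mathrm T}\mathbf X/N)^{-1}\mathbf c=1$. Put $z_i=\mathbf c^{\mathrm T}(\mathbf X^{\mathrm T}\mathbf X/N)^{-1}\mathbf x_i$ and $\bar e_i=e_i/\hat\sigma$.

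**Assumption 1.** *For some $\delta>0$,*
$$N^{-(2+\delta)}\sum_{i=1}^N\pi_i^{-(1+\delta)}\big(1+|\bar e_i|^{4+2\delta}+|z_i|^{4+2\delta}\big)=O(1).$$

This is Assumption 2 of [11], with the length of the covariate vector replaced by the intercept and one standardized direction. It therefore does not force $p$ to be bounded.

**Theorem 2.** *Suppose Assumption 1 holds, $n\le N$, $\eta\to0$ and $p/(\eta n)\to0$. Suppose also that*
$$\frac1{N^2}\sum_{i=1}^N\frac1{\pi_i}\begin{pmatrix}z_i\bar e_i\\(\bar e_i^2-1)/2\end{pmatrix}\begin{pmatrix}z_i\bar e_i\\(\bar e_i^2-1)/2\end{pmatrix}^{\mathrm T}\longrightarrow\mathbf V.$$
*Then Algorithm 1 retains at most $\{1+o(1)\}n$ rows in expectation, and*
$$\frac{\sqrt n}{\hat\sigma}\begin{pmatrix}\mathbf c^{\mathrm T}\{\boldsymbol\beta(\mathbf W)-\hat{\boldsymbol\beta}\}\\ \tilde\sigma-\hat\sigma\end{pmatrix}\longrightarrow N(\mathbf 0,\mathbf V)$$
*in distribution.*

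The choice $\eta=\min\{10^{-3},\sqrt{p/n}\}$ is admissible whenever $p=o(n)$.

**Remark 1.** The covariance is that of Theorem 1 in [11], so their probabilities $\pi_i^L$ still minimize the same A-criterion. When $p$ grows, $\pi_i^L$ need not satisfy Assumption 1. For fixed $\theta\in(0,1)$, the mixture $(1-\theta)\pi_i^L+\theta/N$ satisfies it if $\bar e$ and $z$ have bounded empirical moments of order $4+2\delta$. Mixing inflates the covariance by a factor of at most $1/(1-\theta)$.

### 3.3. A faster version

Algorithm 1 makes at most $N(2n+1)R$ visits, each costing $O(p^2)$ with rank-one updates. It saves responses and storage, but it is slower than a full fit. A preliminary draw removes most of the dependence on $N$, at the price of exact unbiasedness.

**Theorem 3.** *Suppose $\pi_i\ge\ell_i/K$ for all $i$. Draw $n_1=\max\{n,\lceil400K^2\rceil\}$ rows with replacement, and multiply each drawn $(\mathbf x_i,y_i)$ by $(n_1\pi_i)^{-1/2}$. Apply Algorithm 1 to these rows with equal probabilities and $\eta=10^{-3}$. With probability at least $0.9$, the drawn rows have rank $p$, at most $C(n+p)$ are retained, and their weighted residual sum of squares differs from $S$ by at most $CS\sqrt{v/n}$.*

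**Remark 2.** The sketching method of [8], on which the fast algorithms of [11] build, approximates all leverages within a constant factor with constant probability. It takes $O(Np\log N)+\mathrm{poly}(p,\log N)$ time. Averaging the normalized approximations with $1/N$ gives $K=O(p)$, and $v$ is then at most twice the residual kurtosis. The thinning stage takes time polynomial in $n$ and $p$, and only the retained responses are read.

## 4. Lower Bounds

All the lower bounds use one design. For $p\ge2$, let $\xi\in\mathbb R^{p+1}$ have $\lceil p/2\rceil$ entries equal to $1$ and equally many equal to $-1$. Any remaining entry is zero. Let the columns of $\mathbf X_0$ be a basis of $\xi^\perp$ whose first vector is the intercept. The design $\mathbf X$ repeats each row of $\mathbf X_0$ exactly $r$ times.

We consider schemes that select rows at random using $\mathbf X$ only. An estimator $T$ may use all of $\mathbf X$ and the selected responses. For $\kappa\ge3$ and $\epsilon\in(0,1)$, define
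$$\mathrm{err}=\sup_{\mathbf y}\mathbf P(|T/S-1|>\epsilon),$$
where the supremum is over responses with $S>0$ and residual kurtosis at most $\kappa$.

**Theorem 4.** *For this design and every estimator $T$, the following hold.*

*(a) Let $\epsilon\le1/20$, and let $r$ be sufficiently large in terms of $(p,\kappa,\epsilon)$. If the scheme selects at most $q$ rows and $\mathrm{err}\le1/4$, then*
$$q\ge\max\{p,\ \kappa/(675\epsilon^2)\}.$$

*(b) If $q$ rows are drawn with replacement, with any probabilities depending only on $\mathbf X$, then*
$$\mathrm{err}\ge1-\{1-(1-1/p)^q\}^p.$$

*(c) Suppose $q$ such draws are combined with an independent volume sample, that is, a set $J$ of $p$ rows drawn with probability proportional to $\det(\mathbf X_J)^2$. Then*
$$\mathrm{err}\ge(1-1/p)^q.$$

By Chebyshev's inequality, Corollary 1 matches (a) up to a constant factor. The bound in (b) tends to one as $p\to\infty$ if $q\le(1-\delta)p\log p$ for a fixed $\delta>0$. Hence no bias correction makes such sampling uniformly consistent in that range.

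Letting $\epsilon\uparrow1$ shows that the right-hand sides of (b) and (c) also bound the worst-case relative mean squared error from below. In particular, the scheme of [7] needs $q\ge2(p-1)\log(1/\epsilon)$ to reach relative root mean squared error $\epsilon$.

## 5. Conclusion

For full-rank designs with residual kurtosis at most $\kappa$, the dispersion of a linear fit can be estimated to relative error $\epsilon$ from $O(p+\kappa/\epsilon^2)$ rows. This is the optimal worst-case order for covariate-based selection, and it is the order that the chi-squared law gives under a correct Gaussian model. Under Assumption 1, the same algorithm carries the normal limit of [11] to $p=o(n)$, one linear combination of the coefficients at a time.

The results are theoretical. The constants produced by the proof are large, and we report no simulations. We do not know whether the coefficient of $p$ in the subsample size can be brought close to one. The argument also relies on the rank-one updates of least squares, so it does not cover the dispersion parameter of other generalized linear models.

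## References

[1] Ai, M., Yu, J., Zhang, H., Wang, H., 2021. Optimal subsampling algorithms for big data regressions. Statistica Sinica 31, 749–772.

[2] Bravo-Hermsdorff, G., Gunderson, L.M., 2019. A unifying framework for spectrum-preserving graph sparsification and coarsening, in: Advances in Neural Information Processing Systems 32.

[3] Chang, W., Kuchibhotla, A.K., Rinaldo, A., 2023. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

[4] Chen, X., Price, E., 2019. Active regression via linear-sample sparsification, in: Conference on Learning Theory.

[5] Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A., 2015. Uniform sampling for matrix approximation, in: Innovations in Theoretical Computer Science.

[6] Dereziński, M., Warmuth, M.K., 2018. Reverse iterative volume sampling for linear regression. Journal of Machine Learning Research 19.

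[7] Dereziński, M., Warmuth, M.K., Hsu, D., 2022. Unbiased estimators for random design regression. Journal of Machine Learning Research 23.

[8] Drineas, P., Magdon-Ismail, M., Mahoney, M.W., Woodruff, D.P., 2012. Fast approximation of matrix coherence and statistical leverage. Journal of Machine Learning Research 13, 3475–3506.

[9] Joag-Dev, K., Proschan, F., 1983. Negative association of random variables with applications. Annals of Statistics 11, 286–295.

[10] Kong, W., Valiant, G., 2018. Estimating learnability in the sublinear data regime, in: Advances in Neural Information Processing Systems 31.

[11] Lee, J., Schifano, E.D., Wang, H. Fast optimal subsampling probability approximation for generalized linear models. Econometrics and Statistics.

[12] Li, H., Schild, A., 2018. Spectral subspace sparsification, in: IEEE Symposium on Foundations of Computer Science.

[13] Liu, L., Mukherjee, R., Newey, W.K., Robins, J.M., 2017. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

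[14] Ma, P., Zhang, X., Xing, X., Ma, J., Mahoney, M.W., 2020. Asymptotic analysis of sampling estimators for randomized numerical linear algebra algorithms. arXiv:2002.10526.

[15] Niu, C., Garg, S., Dereziński, M., Liao, Z., 2026. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955.

[16] Wang, H., Zhu, R., Ma, P., 2018. Optimal subsampling for large sample logistic regression. Journal of the American Statistical Association 113, 829–844.

# Supplementary Materials

## Appendix A. Proof of Theorem 1 and Corollary 1

At each visit we reveal first the identity of the copy and then its coin. The number of visits is bounded, so optional stopping and orthogonality of martingale differences apply throughout.

### Appendix A.1. Unbiasedness and subsample size

Consider a visit to a copy of row $i$ with weight $w$ and leverage $h$. The new weight is $(1+s)w$, where $s=1$ for doubling, $s=-1$ for deletion and $s=0$ for a skip. Put
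$$\tau=\frac{s}{1+sh}.$$
Given the past and the identity of the copy,
$$\mathbf E\tau=0,\qquad \mathbf E\tau^2\le\frac1{1-\eta^2},\qquad|\tau|\le\frac1{1-\eta}.\tag{A.1}$$
Indeed, unless the copy is skipped, $\tau=\pm1/(1\pm h)$ with probabilities $(1\pm h)/2$.

Since $1+sh>0$, the matrix $\mathbf M$ stays positive definite. Let $r_i$ be the current residual of row $i$. The Sherman–Morrison formula gives the updates
$$\begin{aligned}
\mathbf M^{-1}&\leftarrow\mathbf M^{-1}-\tau w\,\mathbf M^{-1}\mathbf x_i\mathbf x_i^{\mathrm T}\mathbf M^{-1},\\
\boldsymbol\beta(\mathbf W)&\leftarrow\boldsymbol\beta(\mathbf W)+\tau w\,\mathbf M^{-1}\mathbf x_i\,r_i,\\
S(\mathbf W)&\leftarrow S(\mathbf W)+\tau w\,r_i^2 .
\end{aligned}\tag{A.2}$$
All three quantities are martingales, and initially $\mathbf W=\mathbf I$. This proves (b).

The weight of a copy does not change between the start of a round and its visit. Because $\mathbf M^{-1}$ is a martingale, the expected leverage at the visit equals the leverage at the start of the round. The leverages of the copies sum to $p$. Hence, conditionally on the start of any round,
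$$\mathbf E\sum_{\text{visits in the round}}h=p.\tag{A.3}$$

In round $k$, a visited copy survives with probability at most $1/2+h/(2\eta_k)$, whether or not it is skipped. A round that starts with $m$ copies therefore ends with at most $m/2+p/(2\eta_k)$ in expectation. There are initially at most $2^Rn+N\le2^R(n+1)$ copies, so the expected final number is at most
$$n+1+\frac p{2\eta}\sum_{k\ge0}2^{-k/2}\le n+\frac{2p}\eta .$$
This proves (a).

### Appendix A.2. The linear term

Index the visits by $t$. Let $i_t$ be the row visited and $w_t$ the weight of the copy just before the visit. For $\zeta\in\mathbb R^N$, define
$$L(\zeta)=\sum_t\tau_tw_t\zeta_{i_t},\qquad Q(\zeta)=(2^R-1)\sum_{i=1}^N\frac{\zeta_i^2}{m_i}.$$

**Lemma 1.** $\mathbf E\,L(\zeta)^2\le(1+C\eta)Q(\zeta)\le(1+C\eta)|\zeta|_\pi^2/n$.

*Proof.* A visit in round $k$ multiplies the squared weight by at most $2(1+\eta_k)$ in conditional expectation, and $\prod_k(1+\eta_k)\le e^{4\eta}$. At the start of round $k$, a copy of row $i$ thus has expected squared weight at most $e^{4\eta}2^{R-1-k}/m_i^2$. Sum over rounds and copies, and use (A.1) and $m_i\ge2^Rn\pi_i$. ∎

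### Appendix A.3. Fourth moments

For $\alpha\in\mathbb R^N$, define a vector process $r^\alpha$ that starts at $\alpha$. At a visit to a copy of row $i$, it is updated by
$$r^\alpha_l\leftarrow r^\alpha_l-\tau w\,(\mathbf x_l^{\mathrm T}\mathbf M^{-1}\mathbf x_i)\,r^\alpha_i,\qquad l=1,\dots,N.$$
By (A.2), $r^e$ is the current residual vector and $r^g=\mathbf X\mathbf M^{-1}\mathbf c$. Put
$$B(\alpha,\alpha')=\sum_t\tau_tw_t\,r^\alpha_{i_t}r^{\alpha'}_{i_t},$$
with both processes evaluated just before the visit. Then
$$S(\mathbf W)-S=B(e,e),\qquad\mathbf c^{\mathrm T}\{\boldsymbol\beta(\mathbf W)-\hat{\boldsymbol\beta}\}=B(g,e).\tag{A.4}$$

**Lemma 2.** *For all $\alpha,\alpha'\in\mathbb R^N$,*
$$\mathbf E\{B(\alpha,\alpha')-L(\alpha\alpha')\}^2\le C\eta^{1/2}\,\frac{|\alpha^2|_\pi|\alpha'^2|_\pi}{n}.$$

*Proof.* In this proof the indices $j$ and $l$ run over copies, and each copy inherits the entries of its row. Define
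$$\psi_j=\sqrt{w_j}\,\alpha_j,\qquad\phi_j=\sqrt{w_j}\,(r^\alpha_j-\alpha_j),\qquad\rho_j=\psi_j+\phi_j .$$
Let $\lambda=1000\eta\le1$ and
$$P_j=\phi_j^4+\lambda\psi_j^4 .$$
Then $\rho_j^4\le8P_j/\lambda$. For a set $\mathcal J$ of copies, write $P(\mathcal J)=\sum_{j\in\mathcal J}P_j$.

The matrix $H_{jl}=\sqrt{w_jw_l}\,\mathbf x_j^{\mathrm T}\mathbf M^{-1}\mathbf x_l$ is an orthogonal projection whose diagonal entries are the leverages $h_j$. Hence
$$\sum_{l\ne j}H_{jl}^2=h_j(1-h_j)\le\min\{h_j,1/4\}.\tag{A.5}$$
Fix a round $k$ and set
$$\gamma=\sqrt{2\eta_k/\lambda}=2^{-k/4}/\sqrt{500}<0.045.$$

*Step 1: one visit.* A skipped visit changes nothing. Suppose copy $j$ is visited and $h_j\le\eta_k$. For $l\ne j$, the value $\psi_l$ is unchanged and $\phi_l$ becomes $\phi_l-\tau H_{jl}\rho_j$. Using
$$(a+d)^4\le a^4+4a^3d+8a^2d^2+3d^4$$
together with (A.1), the new value $P_l'$ satisfies
$$\mathbf EP_l'\le P_l+9H_{jl}^2\rho_j^2\phi_l^2+4H_{jl}^4\rho_j^4.\tag{A.6}$$

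For copy $j$ itself, deletion gives $P_j'=0$. Doubling replaces $(\phi_j,\psi_j)$ by $\sqrt2\,(\phi_j-\tau h_j\rho_j,\ \psi_j)$ with $0<\tau\le1$. We have $h_j\le\gamma^2$ and $h_j|\rho_j|\le4\gamma^2P_j^{1/4}$. The triangle inequality in $\ell_4$ therefore gives
$$\mathbf EP_j'\le2(1+h_j)\big(P_j^{1/4}+h_j|\rho_j|\big)^4\le2(1+4\gamma^2)^5P_j\le(2+2\gamma)P_j.\tag{A.7}$$

*Step 2: summing the cross terms.* Let $\mathcal U$ be the set of copies not yet visited in this round, and let $\mathcal G=\{j\in\mathcal U:h_j\le\eta_k\}$. For any set $\mathcal J$, the Cauchy–Schwarz inequality and (A.5) give
$$\sum_{j\in\mathcal G}\sum_{l\in\mathcal J\setminus\{j\}}H_{jl}^2\rho_j^2\phi_l^2\le\Big(\eta_k\sum_{j\in\mathcal G}\rho_j^4\Big)^{1/2}\Big(\frac14\sum_{l\in\mathcal J}\phi_l^4\Big)^{1/2}\le\gamma\sqrt{P(\mathcal U)P(\mathcal J)}.\tag{A.8}$$
Similarly,
$$\sum_{j\in\mathcal G}\sum_{l\ne j}H_{jl}^4\rho_j^4\le\frac{8\eta_k^2}{\lambda}P(\mathcal U)\le\gamma^2P(\mathcal U).\tag{A.9}$$

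*Step 3: one round.* Condition on the start of the round, and let $m$ be the number of copies then. At the moment when $u$ copies remain unvisited, let $a_u$ be the expectation of $P(\mathcal U)$ and $b_u$ the expectation of $\sum_jP_j$. Thus $a_m=b_m$ and $a_0=0$.

The next copy is uniform on $\mathcal U$ and leaves $\mathcal U$ once visited. Applying (A.6), (A.8) with $\mathcal J=\mathcal U$, and (A.9), we obtain
$$a_{u-1}\le\Big(1-\frac{1-10\gamma}{u}\Big)a_u\le\Big(1-\frac1{2u}\Big)a_u .$$
The first inequality telescopes. In the second we use $1-1/(2u)\le\sqrt{u/(u+1)}$. This yields
$$\sum_{u=1}^m\frac{a_u}u\le\frac{a_m}{1-10\gamma},\qquad a_u\le a_m\sqrt{\frac{u+1}{m+1}},\qquad\sum_{u=1}^m\frac{\sqrt{a_u}}u\le5\sqrt{a_m}.\tag{A.10}$$

Now take $\mathcal J$ to be the set of all copies and include (A.7). The Cauchy–Schwarz inequality for expectations gives
$$b_{u-1}\le b_u+\frac1u\big\{(1+3\gamma)a_u+9\gamma\sqrt{a_ub_u}\big\}.$$
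Let $b^*=\max_ub_u$. Summing and using (A.10),
$$b^*\le(2+26\gamma)a_m+45\gamma\sqrt{a_mb^*}.$$
This first shows that $b^*\le Ca_m$, and substituting back gives $b^*\le(2+C\gamma)a_m$.

So round $k$ multiplies the expectation of $\sum_jP_j$ by at most $2(1+C2^{-k/4})$. Moreover, the expected sum of the values $P_j$ found at the visits of this round is $\sum_ua_u/u\le2a_m$.

*Step 4: all rounds.* Initially $\phi=0$, so
$$\sum_jP_j=\lambda\sum_{i=1}^N\frac{\alpha_i^4}{m_i}\le\frac{\lambda|\alpha^2|_\pi^2}{2^Rn}.$$
The product $\prod_{k\ge0}(1+C2^{-k/4})$ is finite. At the start of round $k$, the expectation of $\sum_jP_j$ is therefore at most $C2^{-k}\lambda|\alpha^2|_\pi^2/n$.

Write $\phi_t,\psi_t,\rho_t$ for the values of the visited copy just before visit $t$. Summing over rounds gives
$$\mathbf E\sum_t\phi_t^4\le\frac{C\eta|\alpha^2|_\pi^2}{n},\qquad\mathbf E\sum_t\psi_t^4\le\frac{C|\alpha^2|_\pi^2}{n}.\tag{A.11}$$
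The same bounds hold for $\alpha'$, whose values we mark with primes. Finally,
$$B(\alpha,\alpha')-L(\alpha\alpha')=\sum_t\tau_t(\phi_t\psi_t'+\psi_t\phi_t'+\phi_t\phi_t').$$
The summands are martingale differences, so (A.1), (A.11) and the Cauchy–Schwarz inequality prove the lemma. ∎

### Appendix A.4. Completion of the proofs

Note that $|\alpha\alpha'|_\pi^2\le|\alpha^2|_\pi|\alpha'^2|_\pi$. Lemmas 1 and 2 and Minkowski's inequality then give
$$n\,\mathbf EB(\alpha,\alpha')^2\le|\alpha\alpha'|_\pi^2+C\eta^{1/4}|\alpha^2|_\pi|\alpha'^2|_\pi .$$
By (A.4), this proves (1) and (2).

For Corollary 1, take $\pi_i=1/N$, $\eta=10^{-3}$ and $n=\lceil C\kappa/\epsilon^2\rceil$. Repeat Algorithm 1 until it retains at most $2(n+2p/\eta)$ rows. This requires no responses. By Markov's inequality each run succeeds with probability at least $1/2$, so conditioning on success at most doubles the mean squared error in (1). ∎

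## Appendix B. Proof of Theorem 2

We first couple $L$ with a sum of independent variables.

**Lemma 3.** *Algorithm 1 can be coupled with independent $K_i\sim\mathrm{Binomial}(m_i,2^{-R})$ so that the following holds. If $L^0(\zeta)=\sum_i(2^RK_i-m_i)\zeta_i/m_i$ and $|\zeta_i|\le T\pi_i$ for all $i$, then*
$$n\,\mathbf E\{L(\zeta)-L^0(\zeta)\}^2\le CT^2\{\eta+p/(\eta n)\}.$$

*Proof.* Attach an independent uniform variable $U$ to each copy and round. At a visit that is not skipped, take $s=1$ exactly when $U\le(1+h)/2$.

Define also a fair sign $s^0$, equal to $1$ exactly when $U\le1/2$. Each copy carries a fair weight $w^0$, which starts at $1/m_i$ and is multiplied by $1+s^0$ in every round. Let $K_i$ count the copies of row $i$ whose final fair weight is positive.

A copy with positive fair weight has not been deleted by the algorithm. Hence
$$L^0(\zeta)=\sum_ts_t^0w_t^0\zeta_{i_t},\qquad\mathbf EL^0(\zeta)^2=Q(\zeta).$$
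The conditional mean of $\tau s^0$ is $1/(1+h)$ at a visit that is not skipped, and zero at a skipped visit.

Call a visit *affected* if the copy has positive fair weight and is skipped at this visit or was skipped earlier. At every other visit with positive fair weight, $w=w^0$. Consequently
$$\mathbf E\{L(\zeta)L^0(\zeta)\}\ge\frac{Q(\zeta)-Q'}{1+\eta},\qquad Q'=\mathbf E\sum_{t\text{ affected}}(w_t^0\zeta_{i_t})^2.$$

By (A.3), round $l$ has at most $p/\eta_l$ skipped visits in expectation. A copy skipped in round $l\ge k$ has positive fair weight at the start of round $k$ with conditional probability at most $2^{k-l}$. Round $k$ therefore has at most $4\cdot2^{k/2}p/\eta$ affected visits in expectation. At each of them, $|w^0\zeta_i|\le2^{-k}T/n$. Summing over $k$ gives $Q'\le CT^2p/(\eta n^2)$.

Combining this with Lemma 1,
$$\mathbf E\{L(\zeta)-L^0(\zeta)\}^2\le C\eta\,Q(\zeta)+2Q'.$$
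Since $Q(\zeta)\le T^2/n$, the lemma follows. ∎

**Normality of the linear term.** Suppose that
$$\sum_i\pi_i|\zeta_i/\pi_i|^{2+\delta}=O(1),\qquad|\zeta|_\pi^2\to V.$$
Let $T\to\infty$ so slowly that $T^2\{\eta+p/(\eta n)+1/n+2^{-R}\}\to0$. Let $\zeta'$ be $\zeta$ with the entries $|\zeta_i|>T\pi_i$ set to zero. Then $|\zeta-\zeta'|_\pi^2=O(T^{-\delta})$, so Lemmas 1 and 3 give
$$\sqrt n\,L(\zeta)=\sqrt n\,L^0(\zeta')+o_P(1).$$

The variable $\sqrt n\,L^0(\zeta')$ is a sum over copies of independent centered terms, each bounded by $T/\sqrt n$. Its variance is $nQ(\zeta')$. Because $0\le m_i-2^Rn\pi_i<1$ and $N\le2^R$,
$$\big|nQ(\zeta')-|\zeta'|_\pi^2\big|\le T^2(2^{-R}+1/n)\to0 .$$
The Lindeberg–Feller theorem now gives
$$\sqrt n\,L(\zeta)\longrightarrow N(0,V).\tag{B.1}$$

**Linearization.** Assumption 1 and Lyapunov's inequality show that $|\mathbf 1/N|_\pi$, $|\bar e^2/N|_\pi$ and $|z^2/N|_\pi$ are bounded. By (A.4) and Lemma 2,
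$$\frac{\mathbf c^{\mathrm T}\{\boldsymbol\beta(\mathbf W)-\hat{\boldsymbol\beta}\}}{\hat\sigma}=\frac{L(z\bar e)}N+o_P(n^{-1/2}),\qquad\frac{S(\mathbf W)}S=1+\frac{L(\bar e^2)}N+o_P(n^{-1/2}).\tag{B.2}$$

To treat $D(\mathbf W)$, introduce an auxiliary response $N(\mathbf 0,\mathbf I_N)$, independent of the algorithm. Averaging over this response, its weighted residual sum of squares has mean $D(\mathbf W)$. Its $i$th full-data residual has variance $1-\ell_i$ and fourth moment at most $3$. Apply (A.4) and Lemma 2 to this response and average. Jensen's inequality gives
$$\mathbf E\{D(\mathbf W)-(N-p)-L(\mathbf 1-\ell)\}^2\le C\eta^{1/2}|\mathbf 1|_\pi^2/n .$$

Next, split the rows according to whether $1/(N\pi_i)\le T$. For any $T>0$,
$$|\ell/N|_\pi^2\le Tp/N+O(T^{-\delta}).$$
Since $p/N\to0$, we have $|\ell/N|_\pi\to0$. With Lemma 1, it follows that
$$\frac{D(\mathbf W)}{N-p}=1+\frac{L(\mathbf 1)}N+o_P(n^{-1/2}).\tag{B.3}$$

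The linear terms in (B.2) and (B.3) are $O_P(n^{-1/2})$, so
$$\frac{\tilde\sigma}{\hat\sigma}-1=\frac{L(\bar e^2-\mathbf 1)}{2N}+o_P(n^{-1/2}).$$
By Assumption 1, (B.1) applies to every fixed linear combination of $z\bar e/N$ and $(\bar e^2-\mathbf 1)/(2N)$. The Cramér–Wold device completes the proof of normality. The statement about the size is Theorem 1(a). ∎

## Appendix C. Proof of Theorem 3

For a drawn row $i$, put
$$\mathbf a=\pi_i^{-1/2}(\mathbf X^{\mathrm T}\mathbf X)^{-1/2}\mathbf x_i,\qquad b=(S\pi_i)^{-1/2}e_i .$$
Then $\mathbf E\mathbf a\mathbf a^{\mathrm T}=\mathbf I$, $\mathbf E\mathbf ab=\mathbf 0$, $\mathbf Eb^2=1$, $\mathbf Eb^4=v$ and $\|\mathbf a\|^2\le K$. In particular $K\ge p$.

Let bars denote averages over the $n_1$ draws, and write $\mathbf A=\overline{\mathbf a\mathbf a^{\mathrm T}}$ and $\mathbf d=\overline{\mathbf ab}$. We have
$$\mathbf E\|\mathbf A-\mathbf I\|_F^2\le Kp/n_1,\qquad\mathbf E\|\mathbf d\|^2\le K/n_1 .$$
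By Markov's inequality, the following hold together with probability at least $0.96$:
$$\|\mathbf A-\mathbf I\|_F\le\tfrac12,\qquad\|\mathbf d\|^2\le\frac{100K}{n_1},\qquad|\overline{b^2}-1|\le10\sqrt{\frac v{n_1}},\qquad\overline{b^4}\le100v .$$

On this event the drawn rows have rank $p$. Their residual sum of squares is
$$S_1=S\big(\overline{b^2}-\mathbf d^{\mathrm T}\mathbf A^{-1}\mathbf d\big),$$
so $|S_1/S-1|\le20\sqrt{v/n_1}$.

Their residuals are $\sqrt{S/n_1}\,(b-\mathbf a^{\mathrm T}\mathbf A^{-1}\mathbf d)$, and $|\mathbf a^{\mathrm T}\mathbf A^{-1}\mathbf d|\le20K/\sqrt{n_1}\le1$. For these rows and equal probabilities, the quantity $|e^2|_\pi^2$ in (1) is thus at most $8(100v+1)S^2$.

Apply Theorem 1 conditionally on the draws. Markov's inequality for the size and Chebyshev's inequality for the error, each with failure probability $0.03$, complete the proof. ∎

## Appendix D. Proof of Theorem 4

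Call the $r$ repeats of a row of $\mathbf X_0$ a class. Call class $i$ *essential* if $\xi_i\ne0$. The number of essential classes is $p'=2\lceil p/2\rceil\ge p$. The determinant of $\mathbf X_0$ with row $i$ removed equals $\pm\xi_i$ times a nonzero constant that does not depend on $i$.

Let $\mathcal E$ be the event that the subsample misses an essential class. We first show that
$$\mathrm{err}\ge\mathbf P(\mathcal E).\tag{D.1}$$

Consider responses that are constant on classes, with class values $\mathbf X_0\boldsymbol\beta+s\xi$. Then $S=rp's^2$, and the residual kurtosis is $(p+1)/p'\le3/2$. Choose nonzero $s_1,\dots,s_J$ so that the intervals $[(1-\epsilon)S,(1+\epsilon)S]$ for these $J$ values are disjoint. Let $\boldsymbol\beta\sim N(\mathbf 0,t^2\mathbf I)$.

If an essential class is missed, the other $p$ rows of $\mathbf X_0$ are linearly independent. On those rows, changing $s$ is the same as translating $\boldsymbol\beta$ by a fixed vector. As $t\to\infty$, the laws of the observed responses under $s_1,\dots,s_J$ therefore merge in total variation. Given such a subsample, the $J$ success probabilities sum to at most $1+o(1)$. Averaging over $s_1,\dots,s_J$ gives $\mathrm{err}\ge(1-1/J)\mathbf P(\mathcal E)$, and letting $J\to\infty$ proves (D.1).

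**Part (b).** Let $\Pi_1,\dots,\Pi_p$ be the probabilities of drawing $p$ of the essential classes. Multinomial counts are negatively associated [9], so
$$\mathbf P(\mathcal E^c)\le\prod_{i=1}^p\{1-(1-\Pi_i)^q\}.$$
Each factor is increasing and log-concave in $\Pi_i$, and $\sum_i\Pi_i\le1$. The product is therefore at most $\{1-(1-1/p)^q\}^p$.

**Part (c).** A volume sample contains one row from each of $p$ distinct classes. It omits class $i$ with probability $\xi_i^2/p'$. Let $\Pi_i$ be the probability that an independent draw falls in class $i$. By convexity,
$$\mathbf P(\mathcal E)=\frac1{p'}\sum_{i\text{ essential}}(1-\Pi_i)^q\ge(1-1/p')^q\ge(1-1/p)^q .$$

**Part (a).** If $q<p$, then $\mathcal E$ is certain and (D.1) gives $\mathrm{err}=1$. Hence $q\ge p$.

For the second bound, put $\theta_0=2/\kappa\le2/3$ and $\theta_1=(1+5\epsilon)\theta_0\le5/6$. Under hypothesis $l\in\{0,1\}$, let the $y_i$ be independent, equal to $\pm1$ with probability $\theta_l/2$ each and zero otherwise.

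As $r\to\infty$, the class means tend to zero in probability, and so do all fitted values. Thus $S/N\to\theta_l$ and the residual kurtosis tends to $1/\theta_l\le\kappa/2$, both in probability.

Since $(1+\epsilon)\theta_0<(1-\epsilon)\theta_1$, an estimator with $\mathrm{err}\le1/4$ yields a test whose two error probabilities are at most $1/4+o(1)$. The $o(1)$ term does not depend on the scheme. For large $r$, the two laws of the observations are therefore at total variation distance at least $1/3$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $2/9$.

On the other hand, the selection is independent of the responses and contains at most $q$ rows. Bounding the divergence of each response by the chi-squared divergence shows that the total is at most
$$q\,\frac{(\theta_1-\theta_0)^2}{\theta_0(1-\theta_0)}\le\frac{150\,q\epsilon^2}{\kappa}.$$
It follows that $q\ge\kappa/(675\epsilon^2)$. ∎
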